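# Uniform approximation when fitting errors involve arbitrary convex costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trigonometric polynomials of order $n$ are fitted to a continuous periodic function under an arbitrary convex loss vanishing only at zero. For $T\ge Cn$ equidistant, noise-free nodes, the uniform error of every fit is at most $Cn^{Cn/T}\log^2n$ times the smallest possible one, with an absolute constant $C$. For the integrated loss the factor is $C\log^2 n$, and this order is attained. If all fits are to converge for all Hölder functions, the condition $n/T\to0$ cannot be replaced by any fixed bound on $n/T$. For integrated power losses, symmetric or not, the exact asymptotics of the Lebesgue constant are found. Finally, for Lipschitz losses and iid noise whose expected loss is minimal only at zero, fits of Hölder functions at equidistant nodes are uniformly consistent when $n\to\infty$ and $n\log^7T/T\to0$.

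**M.S.C. 2020:** 42A10, 41A50, 62G08, 65D10.
**Key words:** asymmetric loss, Lebesgue constant, best approximation, sieve approximation.

## 1 Introduction

When a function is replaced by an approximation, errors of different size and sign usually have different costs. It is then natural to choose the approximation by minimizing the mean of the relevant loss, see Granger [7] and Weiss [13] for forecasting and Babenko [1] for approximation with asymmetric costs. A small mean loss, however, does not exclude a large error at the point where the approximation is eventually used.

For the squared-error loss, Lebesgue's inequality settles the matter. The uniform error of the $n$th Fourier sum exceeds the smallest possible one at most by a factor asymptotic to $(4/\pi^2)\log n$. For equidistant interpolation the factor is $(2/\pi)\log n$, see [5], [6], [14]. Both operators are linear and have explicit kernels, which a fit under a general loss does not.

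Heike and Demetrescu [8] consider a general convex loss. They assert that the fitted coefficients converge in the $\ell_1$ norm, and hence the fit uniformly, whenever the order $n$ grows more slowly than the number $T$ of nodes. This cannot hold without restrictions: for least squares at equidistant nodes with Gaussian noise, the noise alone contributes an $\ell_1$ error of order $n/\sqrt T$. It remains to be asked what convexity and $n/T\to0$ do deliver.

The published general bounds known to us for trigonometric and algebraic polynomials lose a power of $n$. Jackson [9] obtains the factor $n^{1/p}$ for the loss $|u|^p$. For the approximation error of series quantile regression, Belloni et al. [3, Lemma 1 and Comment 2] lose $n$ for polynomials and $n^{1/2}$ for Fourier series. Optimal uniform rates are available for locally supported bases, see [3] and Cattaneo, Feng and Shigida [4]. Kroó and Peherstorfer [10] and Nakatsukasa and Townsend [12] study interpolation and localization properties of best $L_1$ approximants.

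Our main result is a Lebesgue inequality for trigonometric fits that holds for all convex losses vanishing only at zero, with constants independent of the loss (Proposition 1). Without noise and at equidistant nodes, it shows that $n/T\to0$ gives uniform convergence for every Hölder function. We then treat noisy data (Proposition 2) and losses with comparable costs on both sides (Proposition 3). Proposition 4 shows that both factors in the general inequality are needed. Proposition 5 gives the exact leading constant for integrated power losses, by a formula which contains $4/\pi^2$ and $2/\pi$ as special cases.

Two familiar ideas enter the proofs. The product of a low-frequency function and the analytic part of a high-frequency function is analytic, as in Bedrosian [2]. Comparing a minimizer with its translates yields a conservation law, as with inner variations in the calculus of variations. Together they show that the local cost of a fit is essentially the real part of an analytic function with a small imaginary part. Such a cost cannot concentrate at one point.

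## 2 The fitting problem

Let $f$ be real, continuous and $2\pi$-periodic, and let $\lambda$ be normalized Lebesgue measure on the circle. Write $\mathcal T_n$ for the real trigonometric polynomials of order at most $n$, where $n\ge2$. The supremum norm is $\|\cdot\|$, and $E_n(f)=\min_{Q\in\mathcal T_n}\|f-Q\|$. Given a design measure $\mu$, a *fit* is any
$$\widehat f_n\in\arg\min_{S\in\mathcal T_n}\int\mathcal L(f-S)\,d\mu .$$
Uniqueness is not required. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

**Assumption 1.** *The loss $\mathcal L:\mathbb R\to[0,\infty)$ is convex, and $\mathcal L(u)=0$ if and only if $u=0$.*

No smoothness, symmetry or growth condition is imposed. Let $\psi_-\le\psi_+$ be the one-sided derivatives of $\mathcal L$, let $\partial\mathcal L=[\psi_-,\psi_+]$, and put $\mathcal L_*(u)=\min\{\mathcal L(u),\mathcal L(-u)\}$.

**Assumption 2.** *One of the following holds, with $\delta\le\delta_0$ for a sufficiently small absolute constant $\delta_0$.*

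*(a) $\mu=\lambda$ and $\delta=0$.*

*(b) $\mu$ is the empirical measure of the nodes $x_t=(2t-1)\pi/T$, $t=1,\dots,T$, and $\delta=n/T$.*

*(c) $\mu$ is the empirical measure of any $T$ nodes in $[0,2\pi)$, and $\delta=(nD_T)^{1/2}$, where $D_T$ is the Kolmogorov distance between $\mu$ and $\lambda$.*

In each case $\mu$ is the image of $\lambda$ under its quantile map $\varphi$, extended by $\varphi(\theta+2\pi)=\varphi(\theta)+2\pi$. We have $|\varphi(\theta)-\theta|\le h$, where $h=0$, $\pi/T$ and $2\pi D_T$ respectively. In particular $nh\le C\delta$ is small.

Write $g\perp\mathcal T_n$ if $\int gS\,d\mu=0$ for all $S\in\mathcal T_n$. A polynomial $\widehat f_n\in\mathcal T_n$ is a fit if and only if some bounded measurable $g$ satisfies
$$g\in\partial\mathcal L(f-\widehat f_n)\quad\mu\text{-a.e.},\qquad g\perp\mathcal T_n. \tag{1}$$
Sufficiency is the subgradient inequality. For necessity, the functionals $S\mapsto\int gS\,d\mu$ generated by selections $g$ of $\partial\mathcal L(f-\widehat f_n)$ form a compact convex set. Its support function is a directional derivative of the mean loss and hence nonnegative, so the set contains zero.

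For $z=x+iy$ with $y>0$, we use the Poisson kernel and the two averages
$$K_z(\theta)=\frac{\sinh y}{\cosh y-\cos(x-\theta)},\qquad \langle v\rangle_z=\int K_zv\,d\mu,\qquad [v]_z=\int K_zv\,d\lambda .$$
A nonnegative harmonic function $u$ on the upper half-plane satisfies Harnack's inequality
$$|\nabla u|\le u/y. \tag{2}$$
This applies to $K_z$ and to both averages of a nonnegative function. We also use the semigroup property of $K_z$ and Bernstein's inequalities $\|S'\|\le n\|S\|$ and $|S(z)|\le e^{n|\operatorname{Im}z|}\|S\|$ for $S\in\mathcal T_n$.

Let $\mathcal F_n$ be the Fejér kernel, with Fourier coefficients $(1-|j|/n)_+$, and let $\mathcal V_n=2\mathcal F_{2n}-\mathcal F_n$. Convolution with $\mathcal V_n$ preserves the frequencies $|j|\le n$ and annihilates those with $|j|\ge2n$. The explicit formula for $\mathcal F_n$ gives $\mathcal F_n+|\mathcal V_n|+|\mathcal V_n'|/n\le CK_{i/n}$.

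## 3 Convergence results

We begin with exact data. For a sufficiently large absolute constant $C_0$, put
$$\Lambda=C_0\,n^{C_0\delta}\log^2n .$$

**Proposition 1.** *Under Assumptions 1 and 2, every fit satisfies*
$$\|f-\widehat f_n\|\le(1+\Lambda)E_n(f).$$
*In particular, let $n\to\infty$ and $\delta\to0$, and let $f$ be Hölder continuous with exponent $a$. Then $\|f-\widehat f_n\|\le n^{-a+o(1)}$. If $a>1/2$, the $\ell_1$ distance between the fitted coefficients and the corresponding Fourier coefficients of $f$ also tends to zero.*

We derive this from a lemma which tolerates an error in (1).

**Lemma 1.** *Let Assumptions 1 and 2 hold. Let $P\in\mathcal T_n$, $M=\|P\|$, $E>0$ and $\xi\ge0$. Suppose that bounded measurable functions $r,g,g_0$ satisfy $g\perp\mathcal T_n$ and, $\mu$-a.e.,*
$$|r-P|\le E,\qquad g_0\in\partial\mathcal L(r),\qquad |g-g_0|\le\xi .$$
*Then $M\le\Lambda E$ or $\mathcal L_*(M/4)\le\Lambda\xi M$.*

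*Proof.* Replacing $P,r,\mathcal L(u)$ by $P/E,\ r/E,\ \mathcal L(Eu)/E$, we may assume $E=1$. We may also assume $M\ge4$. All points $z,z'$ below have imaginary part at least $1/(2n)$. Put
$$m(z)=\langle|g|\rangle_z,\qquad A(z)=[|P|]_z,\qquad R(z)=\langle g_0r\rangle_z,$$
$$m^*=\max_xm(x+i/n),\qquad \omega=m^*+\xi M .$$
Note that $g_0r\ge\mathcal L(r)\ge0$, $m\le2m^*$ and $\int|g|\,d\mu\le m^*$. The proof has four steps.

*Step 1: a product inequality.* Since $P=\mathcal V_n*P$,
$$P^\#(\theta):=\sup_{|s|\le4/n}\big(|P(\theta+s)|+|P'(\theta+s)|/n\big)\le CA(\theta+i/n). \tag{3}$$
Hence $[P^\#]_z\le CA(z)$. From $|P|\le|P\circ\varphi|+nhP^\#$ and (2) we get $A(z)\le C\langle|P|\rangle_z+CnhA(z)$. As $nh$ is small, $A(z)\le C\langle|r|\rangle_z+C$.

The polynomial $W=\mathcal F_n*K_z$ lies between $cK_z$ and $CK_z$. The upper bound follows from $\mathcal F_n\le CK_{i/n}$ and (2). The lower bound follows from (2), because $\mathcal F_n$ has mass at least $c$ on $[-1/n,1/n]$. Since $\int Wg\,d\mu=0$, both the positive and the negative part of $g$ satisfy
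$$m(z)\le C\langle g_\pm\rangle_z\le C\langle(g_0)_\pm\rangle_z+C\xi .$$
Monotonicity of $\partial\mathcal L$ gives
$$(g_0)_\pm(\theta)\,r_\pm(\theta')\le g_0(\theta)r(\theta)+g_0(\theta')r(\theta').$$
Indeed, for the upper sign and a nonzero left side, either $r(\theta')\le r(\theta)$ or $g_0(\theta)\le g_0(\theta')$. The lower sign is analogous. Integrating against $K_z(\theta)K_{z'}(\theta')\,d\mu\,d\mu$ and combining these bounds, we obtain
$$m(z)A(z')\le C\big(R(z)+R(z')+\omega\big). \tag{4}$$

*Step 2: an analytic function.* Let $\widehat g(k)=\int ge^{-ik\theta}d\mu$, and define
$$G(z)=2\sum_{k>n}\widehat g(k)e^{i(k-n)z},\qquad F(z)=e^{inz}P(z),\qquad \Phi=GF .$$
These functions are analytic and periodic, and $\Phi(i\infty)=0$. Because $\widehat g(k)=0$ for $|k|\le n$, comparison of Fourier coefficients gives
$$\langle gS\rangle_z=\operatorname{Re}\big(G(z)e^{inz}S(z)\big),\qquad S\in\mathcal T_n. \tag{5}$$
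Taking $S(\theta)=\cos(n\theta+\arg G(z))$ yields $(1-e^{-2ny})|G(z)|\le2m(z)$. Also, $F$ is the Poisson integral of boundary values of modulus $|P|$. Together with (2), (4), and (5) for $S=P$, this gives
$$|G|\le4m,\quad |F|\le A,\quad |F'|\le A/y,\quad |\operatorname{Re}\Phi-R|\le C\omega,\quad|\Phi|\le C(R+\omega). \tag{6}$$

*Step 3: comparison with translates.* We claim that, for $0<\sigma\le1$,
$$|\operatorname{Im}\Phi(z)|\le C\Big(\sigma+\delta+\frac1{ny}\Big)R(z)+\frac{C\omega}\sigma. \tag{7}$$
Choose $s$ with $\sigma+\delta\le n|s|\le\sigma+8\delta\le2$. In case (b), take $s$ to be a multiple of $2\pi/T$. The number $h'=\sup_\theta|\varphi(\theta+s)-\varphi(\theta)-s|$ is zero in cases (a) and (b), and at most $2h$ in case (c). Thus always $h'\le C\delta|s|$.

By convexity,
$$g_0(\varphi(\theta))\big(r(\varphi(\theta+s))-r(\varphi(\theta))\big)\le\mathcal L(r(\varphi(\theta+s)))-\mathcal L(r(\varphi(\theta))).$$
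Integrate against $K_z(\varphi(\theta))\,d\lambda(\theta)$. On the right, move the shift onto the kernel. By (2), the result is at most $C(|s|/y)\langle\mathcal L(r)\rangle_z\le C(|s|/y)R(z)$. On the left, replacing $g_0$ by $g$ and $r$ by $P$ costs at most $C\omega$. Hence
$$\big\langle g\,(P(\cdot+s)-P)\big\rangle_z\le C\frac{|s|}yR(z)+C\omega+nh'\langle|g|P^\#\rangle_z .$$
Since $K_{\theta+i/n}\ge cn$ within distance $1/n$ of $\theta$, inequalities (2), (3) and (4) give
$$\langle|g|P^\#\rangle_z\le C\int K_z(\theta)\,m(\theta+i/n)A(\theta+i/n)\,d\lambda(\theta)\le C(R(z)+\omega).$$
On the other hand, by (5), (6) and (4),
$$\begin{aligned}\big\langle g\,(P(\cdot+s)-P)\big\rangle_z&=\operatorname{Re}\big(G(z)(e^{-ins}F(z+s)-F(z))\big)\\&=(\cos ns-1)\operatorname{Re}\Phi+\sin(ns)\operatorname{Im}\Phi+O\big((R+\omega)|s|/y\big).\end{aligned}$$
Choose the sign of $s$ so that the middle term is nonnegative, and divide by $n|s|$. This proves (7).

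*Step 4: integration over scales.* Let $y\ge1/n$. The derivative of an analytic function at the centre of a disc of radius $y/2$ is at most $C/y$ times the supremum of the absolute value of its imaginary part. By (2), (6) and (7),
$$|\Phi'(z)|\le\frac Cy\Big(\Big(\sigma+\delta+\frac1{ny}\Big)|\Phi(z)|+\frac\omega\sigma\Big). \tag{8}$$
Apply Gronwall's inequality on the segment from $x+iy$ down to $x+i/n$, with the fixed value $\sigma=1/\log(eny)$. Since $\int_{1/n}^\infty(nv^2)^{-1}dv=1$, we find
$$|\Phi(x+i/n)|\le C(ny)^{C\delta}\big(|\Phi(x+iy)|+\omega\log^2(eny)\big). \tag{9}$$
At height $1$ we have $R\le C\int g_0r\,d\mu\le C\omega$, because $\int gP\,d\mu=0$. So (6) and (9) give
$$R(x+i/n)\le\Lambda'\omega\quad\text{for all }x,\qquad\Lambda'=Cn^{C\delta}\log^2n .$$
Let $|P(x_0)|=M$. Suppose first that $m^*>\xi M$. Use (4) with $z'=x_0+i/n$ and with $z$ a point of height $1/n$ where $m(z)=m^*$. By (3), $m^*M\le C\Lambda'm^*$, which is the first alternative.

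By Bernstein's inequality, $|r|\ge M/4$ within distance $1/(2n)$ of $x_0$. This arc has $\mu$-measure at least $c/n$, so in every case
$$R(x_0+i/n)\ge c\,\mathcal L_*(M/4). \tag{10}$$
If $m^*\le\xi M$, then $\omega\le2\xi M$, and (10) gives the second alternative. □

*Proof of Proposition 1.* Let $Q$ be a best uniform approximant of $f$. Apply Lemma 1 with $P=Q-\widehat f_n$, $r=f-\widehat f_n$, $g=g_0$ from (1), $\xi=0$ and any $E>E_n(f)$. The second alternative forces $M=0$. Hence $\|P\|\le\Lambda E_n(f)$, which proves the inequality.

The rate follows from Jackson's estimate $E_n(f)=O(n^{-a})$. The $\ell_1$ distance of the coefficients is at most $C\sqrt n\,\|f-\widehat f_n\|$, by the Cauchy–Schwarz and Bessel inequalities. □

**Remark 1.** *For an even function and a symmetric design, convexity shows that a minimizer among even polynomials is a minimizer in $\mathcal T_n$. Substituting $\cos\theta$, Propositions 1 and 3 therefore also cover algebraic polynomials on $[-1,1]$, fitted with the Chebyshev weight or at Chebyshev nodes.*

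Consider next the observations $y_t=f(x_t)+\varepsilon_t$, and let $\widehat f_n$ minimize $\sum_t\mathcal L(y_t-S(x_t))$ over $\mathcal T_n$. The noise need not have a density or any moments, and no curvature of the expected loss is required.

**Proposition 2.** *Let $\mathcal L$ be convex and Lipschitz, and let the nodes be equidistant. Let the $\varepsilon_t$ be iid, with*
$$\overline{\mathcal L}(u):=\mathrm E\big(\mathcal L(u+\varepsilon_1)-\mathcal L(\varepsilon_1)\big)>0\quad\text{for }u\ne0.$$
*If $T\to\infty$, $n\log^7T/T\to0$ and $E_n(f)\log^2n\to0$, then $\|f-\widehat f_n\|\to0$ in probability.*

*Proof.* Here $\Lambda\le C\log^2n$ for large $T$. Put $k=\lfloor T/(4\pi n\Lambda)\rfloor$, and let $P=Q-\widehat f_n$ and $M=\|P\|$ as before. We may assume $M>0$.

By (1), there are $\gamma_t\in\partial\mathcal L(y_t-\widehat f_n(x_t))$ orthogonal to $\mathcal T_n$. Since $\mathcal T_n$ is translation invariant, the cyclic moving averages $g_t=k^{-1}\sum_{j=0}^{k-1}\gamma_{t+j}$ are orthogonal to $\mathcal T_n$ as well. With $E=E_n(f)+M/(2\Lambda)$, Bernstein's inequality gives
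$$\frac1k\sum_{j=0}^{k-1}\psi_-\big(\varepsilon_{t+j}+P(x_t)-E\big)\le g_t\le\frac1k\sum_{j=0}^{k-1}\psi_+\big(\varepsilon_{t+j}+P(x_t)+E\big).$$

The empirical distribution function of $k$ iid variables deviates from the true one by more than $v$ with probability at most $2e^{-2kv^2}$, see Massart [11]. Hence, with probability at least $1-2/T$, the deviation is at most $(\log T/k)^{1/2}$ in all $T$ windows.

The functions $\psi_\pm$ are monotone, with variation at most $2\operatorname{Lip}(\mathcal L)$. On this event, $g_t$ is therefore within $\xi=2\operatorname{Lip}(\mathcal L)(\log T/k)^{1/2}$ of a point of $\partial\overline{\mathcal L}(r_t)$, for some $r_t$ with $|r_t-P(x_t)|\le E$. Lemma 1 for $\overline{\mathcal L}$ gives
$$M\le2\Lambda E_n(f)\qquad\text{or}\qquad\overline{\mathcal L}_*(M/4)/M\le\Lambda\xi=O\big((n\log^7T/T)^{1/2}\big).$$
Since $\overline{\mathcal L}_*(u)/u$ is positive and nondecreasing for $u>0$, it follows that $M\to0$ in probability. □

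We return to exact data for the rest of the paper. One logarithm can be saved if errors of comparable size have comparable costs.

**Proposition 3.** *Let Assumptions 1 and 2 hold, and let $\mathcal L(2u)+\mathcal L(-2u)\le K\mathcal L(u)$ for all $u$. If $nh\log n\le cK^{-4}$, then every fit satisfies $\|f-\widehat f_n\|\le CK^4E_n(f)\log n$.*

*Proof.* We keep the notation of Lemma 1 and of the proof of Proposition 1, with $E=1$, $\xi=0$ and $M\ge4$. Put $b=1+nhM\le M/2$ and $D=\psi_+(2M)-\psi_-(-2M)$. Then $|g|\le D$ and $\omega\le CD$.

Define $\psi^\circ$ and $d$ by $\psi^\circ(v)\pm d(v)=\psi_\pm(v\pm b)$. Then $|g\circ\varphi-\psi^\circ(P)|\le d(P)\le D$, and
$$\int_{v_1}^{v_2}d(v)\,dv\le b\big(\psi_+(v_2+b)-\psi_-(v_1-b)\big). \tag{11}$$
By (5), $\langle gP'\rangle_z=n\operatorname{Im}\Phi+\operatorname{Re}(GF')$. For $y\ge1/n$, replacing the left side by $[(g\circ\varphi)P']_z$ costs at most $CDn^2hM$. Integration by parts gives $|[\psi^\circ(P)P']_z|\le DM/y$. Therefore
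$$|\operatorname{Im}\Phi(z)|\le\frac1n\big[d(P)|P'|\big]_z+CDM\Big(nh+\frac1{ny}\Big). \tag{12}$$

The first term counts level crossings of $P$. Let $k_\rho(\theta)=\log_+(\rho/|\theta|)/(2\rho)$, a probability density on $\mathbb R$. Apply Jensen's formula to $P-v$ in the disc of radius $\rho$ about a real point $x$, using $|P(z)-v|\le2Me^{n|\operatorname{Im}z|}$. Multiply by $d(v)$ and integrate over $v\in J=P([x-\rho,x+\rho])$. This gives
$$\int_{\mathbb R}k_\rho(\theta-x)\,d(P)|P'|\,d\theta\le\int_Jd(v)\Big(\frac n\pi+\frac1{2\rho}\log\frac{2M}{|P(x)-v|}\Big)dv. \tag{13}$$
Take $\rho=\log(2M)/n$. Splitting the integral at $|P(x)-v|=1$ and using (11), we bound the right side by $CnbD$. By (2), convolution with $k_\rho$ changes the average $[\,\cdot\,]_z$ of a nonnegative function at most by a factor $e^{\rho/y}$. Hence $|\operatorname{Im}\Phi|\le CbD$ for $y\ge M/n$.

We now use Schwarz's lemma for a strip, in the following form. Let $\Theta$ be analytic, periodic and bounded for $y\ge y_0$, where $y_0\le1$. If $\Theta(i\infty)$ is real and $|\operatorname{Im}\Theta|\le B$, then
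$$|\Theta(x+2iy_0)-\Theta(i\infty)|\le\frac{2B}\pi\log\coth\frac{y_0}2\le\frac{2B}\pi\log\frac3{y_0}. \tag{14}$$

The hypothesis implies $\delta\le C(\log n)^{-1/2}$, so Lemma 1 gives $\log M\le C(\log n)^{1/2}$. Bounded $n$ are covered by Proposition 1, and we may thus assume $y_0=M/n\le1$. Now (14), (9), (6) and (10) yield $\mathcal L_*(M/4)\le CbD\log n$. Since
$$MD\le\mathcal L(4M)+\mathcal L(-4M)\le K^4\mathcal L_*(M/4),$$
we obtain $M\le CK^4(1+nhM)\log n$. The term containing $M$ is absorbed on the left. □

## 4 Sharpness results

For $\mu=\lambda$, define the *Lebesgue constant* $L_n(\mathcal L)$ as the supremum of $\|\widehat f_n\|/\|f\|$ over all nonzero continuous $f$ and all their fits. It differs by at most $1$ from the best constant in the inequality $\|f-\widehat f_n\|\le\text{const}\cdot E_n(f)$. Proposition 1 gives $L_n(\mathcal L)\le C\log^2n$ under Assumption 1.

**Proposition 4.** *(i) There is a loss satisfying Assumption 1 with $L_n(\mathcal L)\ge c\log^2n$ for all $n\ge2$.*

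*(ii) Let $\mathcal L(u)=|u|$ and let $k\ge1$ be an integer. There are a Hölder function $f$ and a sequence of fits at equidistant nodes with $n\to\infty$, $n/T\to1/(4k)$ and $\|\widehat f_n\|\to\infty$.*

*Proof.* Put $N=n+1$.

(i) Let $\psi=\mathcal L'$ equal $-1$ for $u<0$ and $1/\log(e+1/u)$ for $u>0$, and put $\psi(0)=0$. The Lagrange basis polynomial of an $N$th root of unity $\zeta$ has modulus $2/(N|e^{i\pi/N}-\zeta|)$ at $e^{i\pi/N}$. So some complex polynomial $q$ of degree at most $n$ satisfies $|q|\le1$ at these roots and $|q(e^{i\pi/N})|\ge c\log n$. Let $P=|q(e^{i\theta})|^2\in\mathcal T_n$.

Let $Z$ consist of $N$ equal disjoint closed arcs centred at the roots, so short that $P\le2$ on $Z$. The function $r=(P-2)_++\min\{1,\operatorname{dist}(\cdot,Z)\}$ vanishes exactly on $Z$, and $|r-P|\le3$.

For $\epsilon>0$, define $S_\epsilon\in\mathcal T_n$ by the nonsingular linear system
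$$\psi(\epsilon r)/\psi(\epsilon)-S_\epsilon1_Z\perp\mathcal T_n .$$
As $\epsilon\to0$, the first term tends boundedly to $1-1_Z$. Since $1_Z$ has period $2\pi/N$, the polynomial $S_\epsilon$ tends to the positive constant $(1-\lambda(Z))/\lambda(Z)$. For small $\epsilon$, the function $g=\psi(\epsilon r)-\psi(\epsilon)S_\epsilon1_Z$ thus belongs to $\partial\mathcal L(\epsilon r)$. By (1), $-\epsilon P$ is a fit to $\epsilon(r-P)$, which proves (i).

(ii) Let $T=4kN$ and $\theta_l=(2l-1)\pi/(2N)+\pi/T$. Then $\theta_l$ is the first node after the $l$th positive zero of $\cos N\theta$. Put
$$r(\theta)=2^{N-1}\prod_{l=1}^N(\cos\theta-\cos\theta_l).$$
At every node, $r$ vanishes or has the sign $g=\operatorname{sign}\cos N\theta$. The shift by $\pi/N$ permutes the nodes and changes $g$ into $-g$, so $g\perp\mathcal T_n$. Hence $\cos N\theta-r\in\mathcal T_n$ is a fit to $\cos N\theta$.

Compare $r(0)$ with the corresponding product for $\cos N\theta$, which equals $1$. Concavity of $\log\sin$ and the bound $\cot v\ge1/v-2/\pi$ on $(0,\pi/2]$ give
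$$\log r(0)\ge\frac\pi T\sum_{l=1}^N\cot\frac{l\pi}{2N}\ge\frac{2N}T(\log N-1).$$
Thus $r(0)\ge(N/e)^{1/(2k)}$.

Now let $N_j=(2k)^j$ and $f=\sum_{j\ge1}N_j^{-1/(4k)}\cos N_j\theta$. This Weierstrass function is Hölder continuous. For $N=N_j$, the earlier terms belong to $\mathcal T_n$. The later terms are constant on the nodes, since their frequencies are multiples of $T/2$. So $f$ has a fit with $|\widehat f_n(0)|\ge N^{-1/(4k)}r(0)-O(1)\to\infty$. □

**Remark 2.** *The fits in (ii) are not unique. The example shows that a factor $n^{cn/T}$ is unavoidable in a statement which, like Proposition 1, covers all minimizers.*

Finally, consider the power losses
$$\mathcal L(u)=\alpha u_+^p+\beta u_-^p,\qquad \alpha,\beta>0,\quad1\le p<\infty,$$
with $\psi=\mathcal L'$. Let $\gamma\in(-1,1)$ be the unique solution of $\int\psi(\gamma+\cos t)\,d\lambda(t)=0$, and put
$$I=\int\mathcal L(\gamma+\cos t)\,d\lambda(t),\qquad V=\psi(\gamma+1)-\psi(\gamma-1),\qquad\kappa=\frac{2V}{\pi^2p^2I}.$$

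**Proposition 5.** *For every such loss, $L_n(\mathcal L)\sim(1+|\gamma|)\,\kappa\log n$ as $n\to\infty$. In particular,*
$$L_n(|u|^p)\sim\frac{2\,\Gamma(p/2)}{\pi^{3/2}\,\Gamma((p+1)/2)}\log n,$$
*and, for $0<\tau<1$,*
$$L_n\big(\tau u_++(1-\tau)u_-\big)\sim\frac2\pi\,\frac{1+|\cos\pi\tau|}{\sin\pi\tau}\log n .$$

*Proof.* Constants may now depend on the loss. Steps 1 to 3 give the upper bound, and Step 4 gives the lower bound.

For the upper bound, take functions with $\|f\|\le1$ along a sequence $n\to\infty$. Put $P=-\widehat f_n$ and use the previous notation, with $E=b=1$ and $\xi=h=\delta=0$. We may assume $M\ge\kappa\log n$. We know that $M\le C\log^2n$ and $D\le CM^{p-1}$.

*Step 1: a large fit is locally a shifted cosine.* For any points $x_n$, the functions $P(x_n+t/n)/M$ are bounded by $e^{|\operatorname{Im}t|}$. A subsequence therefore converges locally uniformly to an entire function $U$. We claim that
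$$U(t)=a\big(\gamma+\cos(t-t_0)\big)\quad\text{for some }a\ge0\text{ and real }t_0 .$$
Suppose $U\not\equiv0$. Then $g(x_n+t/n)/M^{p-1}\to\psi(U(t))$ boundedly for almost every real $t$.

Let $\Delta$ denote the difference with step $2\pi/n$. Apply (5) to $\Delta g$ and $\Delta P$. By Cauchy's estimates,
$$[\Delta g\,\Delta P]_z=\operatorname{Re}\big(\Delta G(z)\,\Delta F(z)\big)=O\big(M^p/(ny)^2\big),\qquad y\ge1/n .$$
Take $z=x_n+iY/n$ with $Y\ge1$. The rescaled kernels converge in $L_1$ to the Cauchy density $Y/(\pi(Y^2+t^2))$. Hence
$$\int_{\mathbb R}\frac{Y^2}{Y^2+t^2}\big(\psi(U(t+2\pi))-\psi(U(t))\big)\big(U(t+2\pi)-U(t)\big)\,dt\le\frac CY .$$
The integrand is nonnegative. Letting $Y\to\infty$ shows that $\psi(U)$ is $2\pi$-periodic almost everywhere. Its mean is zero, because (5) gives $[g]_z=O(e^{-Y}M^{p-1})$.

The sign of $U$ is thus periodic and not constant, so $U$ vanishes on two different progressions $t_1+2\pi\mathbb Z$ and $t_2+2\pi\mathbb Z$. The quotient of $U$ by $\sin\frac{t-t_1}2\sin\frac{t-t_2}2$ is entire and bounded, hence constant. So $U$ is a cosine plus a constant, and the zero mean of $\psi(U)$ determines the constant. This proves the claim.

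*Step 2: the real and imaginary parts of $\Phi$.* Let $a(x)$ be half the oscillation of $P$ on $[x,x+2\pi/n]$. Step 1 applies to every sequence $x_n$, and $u\psi(u)=p\mathcal L(u)$. Therefore, uniformly in $x$ and for each fixed $Y$,
$$\frac n{2\pi}\int_x^{x+2\pi/n}gP\,d\theta=pI\,a(x)^p+o(M^p),\qquad\sup_{|\theta-x|\le Y/n}|P(\theta)-\gamma a(x)|\le a(x)+o(M).$$

If $p>1$, then $d(v)\le C(1+|v|)^{p-2}$, and so
$$\int_{-M}^Md(v)\log\frac{2M}{|P(x)-v|}\,dv\le CM^{p-1}.$$
By (11), the right side of (13) with $\rho=Y/n$ is at most
$$n\big(Va(x)^{p-1}/\pi+(C/Y+o(1))M^{p-1}\big),$$
where $Y$ may be taken arbitrarily large. If $p=1$, then $d$ is bounded, supported in $[-1,1]$, and has integral $V$. The choice $\rho=M/n$ then gives the bound $n(V/\pi+o(1))$.

Using (2) and (12), we conclude that, uniformly for $y\ge y_0:=M^2/n$,
$$\operatorname{Re}\Phi=pI\,[a^p]_z+o(M^p),\qquad|\operatorname{Im}\Phi|\le\frac V\pi[a^{p-1}]_z+o(M^{p-1}), \tag{15}$$
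with the convention $a^0=1$.

*Step 3: the upper bound.* Fix $\eta>0$, and put $w=\Phi/(pI)+(\eta M)^p$ and $\Theta=w^{1/p}$. For large $n$ and $y\ge y_0$, we have $\operatorname{Re}w\ge[a^p]_z+(\eta M)^p/2$. By (15) and Hölder's inequality,
$$|\operatorname{Im}\Theta|\le\frac{|\operatorname{Im}w|}{p(\operatorname{Re}w)^{1-1/p}}\le\frac V{\pi p^2I}+o(1)=\frac{\pi\kappa}2+o(1).$$
Since $\Theta(i\infty)=\eta M$, inequality (14) gives
$$\operatorname{Re}\Phi(x+2iy_0)\le pI\big(\eta M+(\kappa+o(1))\log n\big)^p .$$

Now choose $x_n$ with $|P(x_n)|=M$. Every limit in Step 1 then has amplitude $1/(1+|\gamma|)$. Letting first $n$ and then $Y$ tend to infinity, we get
$$M^{-p}\operatorname{Re}\Phi(x_n+iY/n)\to pI(1+|\gamma|)^{-p}.$$
By (8) with $\sigma=M^{-1/2}$, the change of $\Phi$ between the heights $Y/n$ and $2y_0$ is at most $CM^p(M^{-1/2}\log M+1/Y)$. It follows that
$$\frac{(1+o(1))M}{1+|\gamma|}\le\eta M+(\kappa+o(1))\log n .$$
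Letting $\eta\to0$ proves the upper bound.

*Step 4: the lower bound.* Fix a small $\eta>0$. Put $N=n+1$, $\rho=1-n^{\eta-1}$ and
$$\Theta(x)=\frac1\eta\log\Big(1+\eta^2\Big(\frac{1+\zeta}{1-\zeta}\Big)^\eta\Big)=a(x)e^{i\vartheta(x)},\qquad\zeta=\rho e^{ix}.$$
Throughout $|\zeta|<1$ we have $|\operatorname{Im}\Theta|\le\pi/2$ and $|\arg\Theta|\le\eta\pi/2$. The second bound follows from $\log(1+v)=\int_0^1(s+1/v)^{-1}ds$. Consequently $a$ and $\vartheta$ have Lipschitz constants $O(n^{1-\eta})$, and the $j$th Fourier coefficient of $\Theta$ has modulus at most $\pi\rho^j$ for $j\ge1$. The mean of $\Theta$ lies in $(0,\eta]$, and
$$a(0)=(1-\eta)\log n+O_\eta(1),\qquad a=O_\eta(\log n),\qquad a|\vartheta|\le\frac\pi2+O(\eta).$$
Let
$$P_0(x)=a\big(\gamma+\cos(Nx-\vartheta)\big)=\gamma a+\operatorname{Re}\big(\Theta e^{-iNx}\big).$$
Keep only the frequencies $1,\dots,n$ of $\Theta$, and approximate $a$ by Jackson's theorem. This gives $P\in\mathcal T_n$ with $\|P-P_0\|\le\eta+o(1)$. Considering $|x|\le2\pi/N$, we see that
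$$\|P\|\ge(1+|\gamma|)(1-\eta)\log n-O_\eta(1).$$
It now suffices to find a continuous $r$ and a function $g\in\partial\mathcal L(r)$ with $g\perp\mathcal T_n$, such that $\|r-P_0\|$ exceeds $1/\kappa$ by an arbitrarily small amount when $\eta$ is small and $n$ is large. By (1), $-P$ is then a fit to $r-P$.

*The case $p=1$.* Take $g=\psi(\gamma+\cos Nx)$. It has period $2\pi/N$ and mean zero, so $g\perp\mathcal T_n$. Where $g$ and $P_0$ have opposite signs, a zero of $\gamma+\cos t$ lies between $Nx$ and $Nx-\vartheta$. There
$$|P_0|\le B:=\frac\pi2\sqrt{1-\gamma^2}+C\eta .$$
Hence $g\in\partial\mathcal L(r)$ for $r=\operatorname{sign}(P_0)(|P_0|-B)_+$, and $\|r-P_0\|\le B$. Since $I=V\sqrt{1-\gamma^2}/\pi$, we have $B=1/\kappa+C\eta$.

*The case $p>1$.* Fix a smooth, odd, periodic $\chi$ with $|\chi|\le1$ which approximates $\operatorname{sign}\sin t$. The number
$$V_\chi=\pi\int\psi'(\gamma+\cos t)\chi(t)\sin t\,d\lambda(t)$$
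can thereby be made arbitrarily close to $V$. For small $|\epsilon|$, define
$$q_\epsilon(t)=\gamma_\epsilon+\cos t+\epsilon\chi(t),\qquad H(\epsilon)=\int\psi(q_\epsilon)e^{-it}d\lambda(t),$$
where $\gamma_\epsilon$ is determined by $\int\psi(q_\epsilon)\,d\lambda=0$. The zeros of $q_\epsilon$ are simple, so differentiation under the integrals is allowed also for $p<2$. Thus $\gamma_\epsilon$ and $H$ are continuously differentiable. By parity,
$$\gamma_\epsilon=\gamma+o(\epsilon),\qquad H(\epsilon)=pI-i\epsilon V_\chi/\pi+o(\epsilon).$$
Define $\epsilon=\epsilon(x)$ by $\arg H(\epsilon)=p\,\vartheta(x)$, and put
$$r_0(x,t)=a(x)\Big(\frac{pI}{|H(\epsilon)|}\Big)^{1/(p-1)}q_\epsilon\big(t-\vartheta(x)\big).$$
As $\eta\to0$, we have uniformly in $n$ and $x$
$$|r_0(x,Nx)-P_0(x)|\le(1+o(1))\,a|\epsilon|\le(1+o(1))\frac{\pi^2p^2I}{2V_\chi}=(1+o(1))\frac V{V_\chi\kappa}.$$

It remains to make the orthogonality exact, with $\eta$ fixed. By construction,
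$$\psi(r_0(x,t))=2pI\operatorname{Re}\big(\Theta(x)^{p-1}e^{it}\big)+\Xi(x,t),$$
where $\Xi(x,\cdot)$ contains only frequencies $|j|\ge2$. At $t=Nx$ the first term is orthogonal to $\mathcal T_n$, since $\Theta^{p-1}$ is analytic in $\zeta$. With $\Xi_N(x)=\Xi(x,Nx)$, it follows that
$$g(x)=\psi(r_0(x,Nx))-(\mathcal V_n*\Xi_N)(x)$$
is orthogonal to $\mathcal T_n$.

Let $\nu=\min\{p-1,1/2\}$. The Lipschitz bounds for $a$ and $\vartheta$ give
$$|\Xi(x,t)-\Xi(x',t)|\le C_\eta(\log n)^{p-1}\big(n^{1-\eta}|x-x'|\big)^\nu .$$
For fixed $x$, convolution with $\mathcal V_n$ annihilates $x'\mapsto\Xi(x,Nx')$. Subtracting this function and using $|\mathcal V_n|\le CK_{i/n}$, we obtain
$$\|\mathcal V_n*\Xi_N\|\le C_\eta(\log n)^{p-1}n^{-\eta\nu}.$$
On each half-line $\psi^{-1}$ is a multiple of a power, and $\|g\|=O_\eta((\log n)^{p-1})$. So the continuous function $r=\psi^{-1}(g)$ differs from $r_0(x,Nx)$ by $o(1)$ uniformly as $n\to\infty$. This proves the lower bound.

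The two special cases follow by evaluating $\gamma$, $I$ and $V$. □

## 5 Concluding remarks

For exact data at equidistant nodes, convexity of the loss and the condition $n/T\to0$ of [8] suffice for uniform convergence of trigonometric fits to every Hölder function. For the integrated loss, the price of fitting under an arbitrary convex cost is at most of order $\log^2n$, and this order occurs. For power losses the price is determined asymptotically.

We do not claim that the exponent $7$ in Proposition 2 or the dependence on $D_T$ in Assumption 2(c) is optimal. Hermite polynomials, neural networks and functions of several variables are not covered.
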